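# Minimal Lifting of Merit Functions for Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the generalized variational inequality in $\mathbb R^n$ whose convex term is a sum of functions composed with known linear maps, each function being accessible through its own proximal map. Under the usual constraint qualification, we determine the exact number of variables needed by a merit function that is evaluated by finitely many calls to the data and by piecewise Lipschitz operations. The calls may be adaptive and repeated, and the operations nonlinear or discontinuous. Such a merit function exists in the original variable alone exactly when the stacked linear maps have full row rank. For the classical variational inequality over an intersection of $m$ convex sets given by their projectors, with $m,n\ge2$, the least number of variables is $n\min\{m,n\}$ if the solution must be among them, and $n$ fewer otherwise. It also follows that the minimal lifting theorem for resolvent splitting holds for all piecewise Lipschitz schemes, without linearity or frugality.

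**Key words.** Variational inequality, merit function, proximal map, minimal lifting, error bound.

**AMS subject classifications.** 90C33, 65K15, 47H05.

## 1 Introduction

Let $F,g:\mathbb R^n\to\mathbb R^n$, and let $f$ be a proper closed convex function on $\mathbb R^n$. The problem GVIP$(F,g,f)$ asks for a point $x$ such that
$$-F(x)\in\partial f(g(x)). \tag{1}$$
If $g$ is the identity and $f$ is the indicator of a closed convex set $C$, this is the classical variational inequality VIP$(F,C)$.

A merit function for (1) is a nonnegative function whose zeros are the solutions. Solodov [17] extended to (1) the natural residual, the regularized gap function [5] and the D-gap function [13, 18], and derived error bounds from them. All three are evaluated through the proximal map of $f$. Often, however,
$$f(y)=\sum_{i=1}^m f_i(L_iy),\qquad 0\ne L_i\in\mathbb R^{d_i\times n}, \tag{2}$$
and only the proximal maps of the proper closed convex functions $f_i$ are available. An intersection of simple sets is the basic example. The customary remedy is to add multipliers as new variables, which is called *lifting*. We ask whether lifting can be avoided and, if not, how many variables are needed.

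Let $d=\sum_i d_i$. For $A\subset\{1,\dots,m\}$, let $L_A$ be the matrix obtained by stacking the $L_i$ with $i\in A$, and let $r(A)$ be its rank. For the full index set we write $L$ and $r$. We call a merit function *direct* if the candidate solution $x$ is among its variables. In general, $x$ may be computed from the variables and the data, as in the Douglas–Rachford method.

Our result is the table below. It gives the least number of variables of a merit function evaluated by finitely many calls to the data and piecewise Lipschitz operations, for problems satisfying the usual constraint qualification. Section 2 contains the precise definitions.

| Class | Problems | Direct | General |
|---|---|---|---|
| I | arbitrary $F$ and $g$ | $n+d-r$ | $n+d-r$ |
| II | $g=\mathrm{id}$ | $n+d-r$ | $n+d-\max_A\{r(A)+r(A^c)\}$ |
| III | $g=\mathrm{id}$, $F=0$, and $r(A)=r(A^c)=n$ for some $A$ | $d$ | $d-n$ |
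| IV | VIP$(F,C_1\cap\dots\cap C_m)$, $m,n\ge2$ | $n\min\{m,n\}$ | $n\min\{m,n\}-n$ |

Thus, in classes I and II, a merit function in $x$ alone exists if and only if the rows of $L$ are linearly independent. For $n\geq2$, none exists for the intersection of two sets. The lower bounds already hold for analytic, well-conditioned data.

The closest earlier results concern splitting methods for sums of $m$ monotone operators. Ryu [15] proved that for $m=3$ no fixed-point encoding without lifting can be built from resolvents, vector addition and scalar multiplication. Malitsky and Tam [9] showed that $m-1$ copies of the space are necessary and sufficient for such linear schemes if they are *frugal*, that is, if they use each resolvent once. Morin, Banert and Giselsson [10] allowed forward evaluations, and Aragón-Artacho, Boţ and Torregrosa-Belén [1] treated compositions with linear maps, in both cases for frugal linear schemes.

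These results do not cover adaptive stepsizes, line searches or function values, and the last of these is what gap functions are made of. To our knowledge the lower bounds in the table are new for nonlinear schemes, and the formulas for classes I, II and IV have not appeared before in this generality.

Our proof shows that a merit function with too few variables would describe a $D$-parameter family of problems by fewer than $D$ numbers. It uses the indistinguishability argument of oracle complexity [12] and a count of the kind familiar from multijet transversality. Dimension bounds for the verification of an equilibrium, with regularity assumptions that exclude space-filling curves, go back to Hurwicz [6] and to Mount and Reiter [11] in economics. The difficulty here is that the scheme may gather any finite amount of further information from its calls.

We write
$$p^\alpha_f(w)=\arg\min_y\Big\{f(y)+\frac1{2\alpha}\|y-w\|^2\Big\}.$$
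The orthogonal projector onto a subspace $V$ is $P_V$, and $Q^+$ is the Moore–Penrose inverse of a matrix $Q$. For $A\subset\{1,\dots,m\}$ we put $d_A=\sum_{i\in A}d_i$ and $f_A((y_i)_{i\in A})=\sum_{i\in A}f_i(y_i)$. For the full index set this function is denoted by $\tilde f$. The letter $\nu$ denotes a multi-index.

## 2 Proximal schemes

The dimensions and the matrices $L_i$ are fixed and known. The *data* of a problem are $f_1,\dots,f_m$, together with $F$ in classes I, II and IV, and $g$ in class I. In class IV, $L_i$ is the identity and $f_i$ is the indicator of a closed convex set $C_i$. We always assume the qualification
$$\text{there is } y \text{ with } L_iy\in\operatorname{ri}\operatorname{dom}f_i\ \text{ for all } i. \tag{3}$$
By the sum and chain rules [14, Theorems 23.8 and 23.9], $x$ then solves (1) if and only if there is $u\in\mathbb R^d$ with
$$u\in\partial\tilde f(Lg(x)),\qquad F(x)+L^Tu=0. \tag{4}$$

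The data are accessed by two sorts of calls.

- A *vector call* evaluates $F$ or $g$ at a point $w$, or evaluates $p^\alpha_{f_i}(w)$ for a chosen $\alpha>0$.
- A *scalar call* evaluates $f_i(w)$. For smooth data it may instead evaluate a partial derivative of $f_i$ of order at least two, or a partial derivative of positive order of a component of $F$ or $g$.

There is no call for $\nabla f_i$. A term whose gradient can be evaluated should be absorbed into $F$.

A *scheme in $N$ variables* is a rule that acts on an input $z\in\mathbb R^N$ and the answers received so far. It either chooses the next call, or stops and returns a number $M(z)\ge0$ and a point $\xi(z)\in\mathbb R^n$. Neither the number of calls nor the working memory is bounded. We call $z$ a *zero* if the scheme stops with $M(z)=0$. The scheme is a *merit function* for a family of problems if the following hold.

**(M1)** For each problem of the family and each zero $z$, the point $\xi(z)$ is a solution.

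**(M2)** Each solvable problem of the family has a zero.

The scheme is *direct* if $\xi(z)$ always consists of the first $n$ coordinates of $z$. A merit function in the classical sense is direct, with $N=n$.

A map between subsets of Euclidean spaces is *piecewise Lipschitz* if its domain is a countable union of Borel sets on each of which it is Lipschitz. A scheme is piecewise Lipschitz if its rule is so at every step. That is, on each piece the discrete decision is constant, and the real arguments or outputs are Lipschitz functions of $z$ and the earlier answers.

Such maps are closed under composition. They include $C^1$ maps on open sets, semialgebraic maps, comparisons and rounding. Hence any program made of arithmetic operations, elementary functions and branching qualifies. We shall use that a piecewise Lipschitz image in $\mathbb R^D$ of a subset of $\mathbb R^s$ has Lebesgue measure zero when $s<D$.

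Below, $N_*$ denotes the entry of the table for the class under discussion. It is taken from the column "Direct" when the scheme is required to be direct.

## 3 Lifted natural residual

Partition $\{1,\dots,m\}$ into sets $A$ and $B$, with $A=\emptyset$ unless $g$ is the identity. The variables are
$$z=(w,x',\lambda)\in\mathbb R^{d_A}\times\ker L_A\times\ker L_B^T,$$
and their number is $n+d-r(A)-r(B)$. For $\alpha>0$, compute in turn
$$
\begin{aligned}
&p_A=p^\alpha_{f_A}(w), && u_A=(w-p_A)/\alpha, && x=L_A^+p_A+x',\\
&s=F(x)+L_A^Tu_A, && \hat u=\lambda-(L_B^T)^+s, && p_B=p^\alpha_{f_B}(L_Bg(x)+\alpha\hat u).
\end{aligned}
$$
Define
$$R_\alpha(z)=(R^1,R^2,R^3)=\big(L_Ax-p_A,\ P_{\ker L_B}s,\ L_Bg(x)-p_B\big).$$
Each datum is called once, and the arguments of the calls are linear in $z$ and the earlier answers.

For $m=1$, $L=I$ and $A=\emptyset$, this is the natural residual of [17]. For $m=2$, $L_1=L_2=I$ and $A=\{1\}$, it is the residual of Davis and Yin [4]. For longer plain sums it is close to the reduced product space of [3].

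**Theorem 1.** *The scheme $M(z)=\|R_\alpha(z)\|$, $\xi(z)=x$, is a merit function for all problems satisfying (3), and every solution comes from a zero. It is direct if $A=\emptyset$. In classes I–III, the number $N_*$ is attained by a suitable choice of $A$.*

**Proof.** Put $u_B=\hat u+R^3/\alpha$, $u=(u_A,u_B)$ and $p=(p_A,p_B)$. The optimality conditions for the proximal maps give $u\in\partial\tilde f(p)$. Since $s+L_B^T\hat u=P_{\ker L_B}s$, we have
$$Lg(x)-p=(R^1,R^3),\qquad F(x)+L^Tu=R^2+\tfrac1\alpha L_B^TR^3. \tag{5}$$
So $R_\alpha(z)=0$ implies (4).

Conversely, let $(\bar x,\bar u)$ satisfy (4), and take
$$w=L_A\bar x+\alpha\bar u_A,\qquad x'=P_{\ker L_A}\bar x,\qquad \lambda=P_{\ker L_B^T}\bar u_B .$$
We obtain successively $p_A=L_A\bar x$, $u_A=\bar u_A$, $x=\bar x$, $s=-L_B^T\bar u_B$, $\hat u=\bar u_B$ and $p_B=L_Bg(\bar x)$. Hence $R_\alpha(z)=0$.

If $A=\emptyset$, then $x=x'$ and there are $n+d-r$ variables. The remaining entries of the table are obtained by maximizing $r(A)+r(B)$. ∎

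The error bound of [17, Theorem 2] takes the following form.

**Theorem 2.** *Let $(\bar x,\bar u)$ satisfy (4). Suppose that, for some $\mu,\ell>0$ and all $x$,*
$$\langle F(x)-F(\bar x),g(x)-g(\bar x)\rangle\ge\mu\|x-\bar x\|^2,\qquad \|g(x)-g(\bar x)\|\le\ell\|x-\bar x\|.$$
*Then there is $\gamma>0$ such that, for all $z$ and with $u$ as in the preceding proof,*
$$\|\xi(z)-\bar x\|^2\le\gamma\|R_\alpha(z)\|\big(\|\xi(z)-\bar x\|+\|u-\bar u\|\big). \tag{6}$$
*Suppose in addition that every $f_i$ has a Lipschitz gradient, or that $r=d$ and $F$ is Lipschitz. Then $\|\xi(z)-\bar x\|\le\gamma'\|R_\alpha(z)\|$ for some $\gamma'>0$ and all $z$.*

**Proof.** Let $e_1=Lg(x)-p$ and $e_2=F(x)+L^Tu$. By (5), both are bounded by a constant times $\|R_\alpha(z)\|$. Monotonicity of $\partial\tilde f$ gives
$$0\le\langle u-\bar u,\,p-Lg(\bar x)\rangle=\langle e_2-F(x)+F(\bar x),\,g(x)-g(\bar x)\rangle-\langle u-\bar u,e_1\rangle .$$
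Thus $\mu\|x-\bar x\|^2\le\ell\|e_2\|\|x-\bar x\|+\|e_1\|\|u-\bar u\|$, which proves (6).

Under the first additional assumption, $u-\bar u=\nabla\tilde f(p)-\nabla\tilde f(Lg(\bar x))$. Under the second, $L^T$ is injective and $L^T(u-\bar u)=e_2-F(x)+F(\bar x)$. In both cases $\|u-\bar u\|$ is at most a constant times $\|R_\alpha(z)\|+\|x-\bar x\|$. Inserting this into (6) and solving the quadratic inequality completes the proof. ∎

For direct schemes, differentiability costs no further variables. Take $A=\emptyset$ and $\alpha>\beta>0$, and define a lifted D-gap function by
$$\theta_\alpha(z)=\min_y\Big\{\tilde f(y)-\langle\hat u,y\rangle+\frac1{2\alpha}\|y-Lg(x)\|^2\Big\},\qquad H=\theta_\beta-\theta_\alpha+\tfrac12\|P_{\ker L}F(x)\|^2 .$$

**Theorem 3.** *With $\kappa=1/\beta-1/\alpha$, it holds that*
$$\min\{\kappa,1\}\,\|R_\beta(z)\|^2\le2H(z)\le\max\{\kappa,1\}\,\|R_\alpha(z)\|^2 .$$
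*Hence $H$ is a direct merit function in $n+d-r$ variables. It is continuously differentiable whenever $F$ and $g$ are.*

**Proof.** The minimum defining $\theta_\alpha$ is attained at $p_B$. Inserting the minimizer for one parameter into the problem for the other shows that $2(\theta_\beta-\theta_\alpha)$ lies between $\kappa\|R^3_\beta\|^2$ and $\kappa\|R^3_\alpha\|^2$. This is the estimate of [17, Theorem 6], and it gives the first assertion.

Furthermore, $\theta_\alpha(z)+\langle\hat u,Lg(x)\rangle+\frac\alpha2\|\hat u\|^2$ is the Moreau envelope of $\tilde f$ at $Lg(x)+\alpha\hat u$. The envelope is continuously differentiable, which gives the last assertion. ∎

## 4 Lower bound

This section treats classes I–III. Index the data by a set $J$. It consists of $1,\dots,m$, the symbol $F$ in classes I and II, and the symbol $g$ in class I. Let $E_i=\mathbb R^{d_i}$ and $E_F=E_g=\mathbb R^n$. Then
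$$\sigma:=\sum_{j\in J}\dim E_j$$
equals $2n+d$, $n+d$ and $d$ in the three classes, respectively.

Fix $0<\delta\le1/3$, and put $\|\psi\|_{C^2}=\sup(|\psi|+\|\nabla\psi\|+\|\nabla^2\psi\|)$. The family $\mathcal T_\delta$ of *test problems* has data
$$f_i=\phi_i,\quad F=\nabla\phi_F,\quad g=\nabla\phi_g,\qquad\text{where }\ \phi_j=\tfrac12\|\cdot\|^2+\psi_j ,$$
with $\psi_j$ real analytic on $E_j$ and $\|\psi_j\|_{C^2}<\delta$.

Every test problem has a unique solution $\bar x$. In classes II and III it is a strongly convex minimization problem. In class I, $g$ is a bi-Lipschitz bijection and
$$\langle F(x)-F(x'),g(x)-g(x')\rangle\ge(1-2\delta-\delta^2)\|x-x'\|^2,$$
so $F\circ g^{-1}+\nabla f$ is continuous and strongly monotone.

On a test problem, a vector call with argument $w$ reveals a pair $(p,u)$ with
$$\nabla\phi_j(p)=u,\qquad p+\alpha u=w. \tag{7}$$
Here $\alpha>0$ for a proximal call, and $\alpha=0$ for $F$ and $g$. These relations determine the pair uniquely. A scalar call reveals a number $\partial^\nu\phi_j(p)$, with $p=w$ and $|\nu|\ne1$. In both cases we say that the call is *located* at $p$.

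Put $\bar p_i=L_ig(\bar x)$ and $\bar p_F=\bar p_g=\bar x$. The *hit* of $j$ is the first vector call to $j$ located at $\bar p_j$, if there is one.

We need the following form of Hermite interpolation. Let $b_\nu(y)=y^\nu e^{-\|y\|^2}$.

**Lemma 4.** *At $\tau$ or fewer distinct points, the derivatives of orders $0,\dots,\tau$ of a linear combination of the $b_\nu$ with $|\nu|\le2\tau(\tau+1)$ can be prescribed arbitrarily.*

**Proof.** Let the points be $p_l$. For a fixed $t$, consider
$$Q(y)\,e^{-\|y\|^2}\prod_{l\ne t}\|y-p_l\|^{2(\tau+1)},\qquad\deg Q\le\tau .$$
Its derivatives up to order $\tau$ vanish at each $p_l$ with $l\ne t$. The factor multiplying $Q$ is nonzero at $p_t$, so the derivatives there can be prescribed by the choice of $Q$. Now sum over $t$. ∎

**Lemma 5.** *Suppose a scheme satisfies (M1) on $\mathcal T_\delta$, and $z$ is a zero for a test problem. Then the run on $z$ contains a hit of every $j\in J$.*

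**Proof.** By (M1), $\xi(z)=\bar x$. Suppose that $j$ is not hit. Choose $\eta\in E_j$ with $L_i^T\eta\neq0$ if $j=i$, with $\eta\ne0$ if $j=F$, and with $L\eta\ne0$ if $j=g$.

By Lemma 4, there is a finite combination $\psi$ of the $b_\nu$ such that $\nabla\psi(\bar p_j)=\eta$, while every derivative of $\phi_j$ revealed during the run is zero for $\psi$. Replace $\phi_j$ by $\phi_j+\varepsilon\psi$. For small $\varepsilon>0$ this is again a test problem. Every answer is unchanged, by (7), so the scheme again returns $M(z)=0$ and $\xi(z)=\bar x$.

However, the vector $F(\bar x)+\nabla f(g(\bar x))$ is no longer zero. For $j=i$ it has changed by $\varepsilon L_i^T\eta$, and for $j=F$ by $\varepsilon\eta$. For $j=g$, the inner product of the change with $\eta$ is at least $(1-\delta)\varepsilon\|L\eta\|^2>0$. This contradicts (M1). ∎

Choose weights $\varepsilon_{j\nu}>0$ so small that $\sum_\nu\varepsilon_{j\nu}\|b_\nu\|_{C^2}<\delta$ and $\sum_\nu\varepsilon_{j\nu}t^{|\nu|}<\infty$ for every $t>0$. Then each choice of coefficients $c_{j\nu}\in[-1,1]$ defines a test problem through
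$$\psi_j=\sum_\nu c_{j\nu}\,\varepsilon_{j\nu}\,b_\nu . \tag{8}$$

Given $\tau\geq1$, call $z$ a *$\tau$-zero* if it is a zero whose run has at most $\tau$ calls and involves derivatives of the $\phi_j$ of order at most $\tau$. Freeze the coefficients with $|\nu|>2\tau(\tau+1)$, and collect the others in a vector $c\in[-1,1]^D$. The next lemma is the main step.

**Lemma 6.** *Suppose a scheme in $N$ variables satisfies (M1) on $\mathcal T_\delta$. The pairs $(c,z)$ in which $z$ is a $\tau$-zero for the problem $c$ can be covered by finitely many sets with the following property. On each set, $(c,z)$ has a code of fixed length at most $D+N-N_*$, consisting of real numbers, from which $c$ can be recovered. If the scheme is piecewise Lipschitz, the recovery is performed by a piecewise Lipschitz map.*

**Proof.** Consider such a pair and its run. A call is a *repetition* if an earlier call revealed the same derivative of the same $\phi_j$ at the same location. Otherwise it is *fresh*. By Lemma 5 every $j$ has a hit, and hits are fresh.

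A fresh vector call yields the $\dim E_j$ equations $\nabla\phi_j(p)=u$. A fresh scalar call yields one equation. Let $K$ be the total number of these equations. They are affine in $c$, and by Lemma 4 their $K\times D$ matrix has rank $K$.

A *pattern* of the run specifies:

- the kinds of the calls, in order;
- which calls are repetitions, and of which earlier calls;
- the positions of the hits;
- $K$ linearly independent columns of the matrix.

There are finitely many patterns, and they define the sets in the statement. Fix one. The code consists of:

(a) the input $z$;

(b) a *header* of $h$ numbers, described below;

(c) the vector $u$, or the scalar answer, of each fresh call that is not a hit;

(d) the $D-K$ entries of $c$ outside the chosen columns.

The hits account for $\sigma$ of the $K$ equations, so (c) has $K-\sigma$ numbers. The length of the code is therefore
$$N+h+(K-\sigma)+(D-K)=D+N-(\sigma-h). \tag{9}$$

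To decode, we replay the run. At each step, the rule gives the argument $w$ and the stepsize $\alpha$ from $z$ and the earlier answers. The answer to a repetition is copied from the earlier call. The answer to a fresh call that is not a hit is read from (c), with $p=w-\alpha u$ for a vector call.

At a hit of $f_i$ it suffices to know $\bar p_i$, because $u=(w-\bar p_i)/\alpha$. At a hit of $F$ or $g$ it suffices to know the value, because $p=w$. The header supplies this information as follows. Vectors in a known subspace are written in a fixed basis of that subspace.

*Class I.* The header is $g(\bar x)$ and $F(\bar x)$. By (4), $F(\bar x)\in\operatorname{ran}L^T$. Hence $h=n+r$ and $\sigma-h=n+d-r$.

*Class II, direct scheme.* The point $\bar x$ is part of $z$, and the header is $F(\bar x)$. Hence $h=r$ and $\sigma-h=n+d-r$.

*Class II, general scheme.* Let $A$ be the set of those $i$ that are hit before $F$, and let $B=A^c$. With $\bar u_i=\nabla f_i(\bar p_i)$, the header is
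$$L_A\bar x\in\operatorname{ran}L_A,\qquad L_B^T\bar u_B\in\operatorname{ran}L_B^T .$$
The first vector gives $\bar p_i$ for $i\in A$, and the hits of these $i$ then give $\bar u_A$. At the hit of $F$, the value $F(\bar x)=-L_A^T\bar u_A-L_B^T\bar u_B$ is therefore known. The argument of that call is $\bar x$, which gives $\bar p_i$ for all the later hits. Hence $\sigma-h=n+d-r(A)-r(B)$.

*Class III.* The header is $\bar x$, or is empty if the scheme is direct. Hence $\sigma-h$ is $d-n$ or $d$, respectively.

In every case $\sigma-h\ge N_*$, so (9) has the required size.

Once the run has been replayed, the $K$ equations are known. Their coefficients and right-hand sides are smooth functions of the locations and the answers. Together with (d), they determine $c$ by Cramer's rule. The whole decoding is a composition of the rule of the scheme with maps that are smooth on open sets. This proves the last assertion. ∎

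**Theorem 7.** *In any of the classes I–III, consider a piecewise Lipschitz scheme in $N<N_*$ variables that satisfies (M1) on $\mathcal T_\delta$. If the coefficients in (8) are independent and uniform on $[-1,1]$, then with probability one the resulting problem has no zero. Consequently, $N_*$ is the least number of variables of a piecewise Lipschitz merit function for the class.*

**Proof.** Let $\Omega_\tau$ be the set of coefficient sequences for which a $\tau$-zero exists. The rule is Borel, and the derivatives of $\phi_j$ are jointly continuous in the coefficients and the point. Hence, for each finite list of kinds of calls, the tuples of coefficients, input and answers that form a run ending with $M=0$ constitute a Borel set. So $\Omega_\tau$ is a finite union of projections of Borel sets. It is therefore analytic, and so measurable for the completed product measure [7, Theorem 21.10].

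Freeze the coefficients with $|\nu|>2\tau(\tau+1)$. By Lemma 6, the corresponding section of $\Omega_\tau$ is covered by finitely many piecewise Lipschitz images of subsets of spaces of dimension less than $D$. Thus every section is null, and $\Omega_\tau$ is null by Fubini's theorem.

Every zero is a $\tau$-zero for some $\tau$, which proves the first assertion. Test problems are solvable and satisfy (3), so (M2) fails. The second assertion now follows from Theorem 1. ∎

As a consequence, we obtain the extension of the lower bounds of [9, 15].

**Corollary 8.** *Let $m\ge2$. Suppose that maps $T:\mathbb R^N\to\mathbb R^N$ and $S:\mathbb R^N\to\mathbb R^n$ are evaluated by finitely many resolvents of maximal monotone operators $A_1,\dots,A_m$ on $\mathbb R^n$ and by piecewise Lipschitz operations. Suppose that, for all choices of the operators, $S$ maps fixed points of $T$ to zeros of $\sum_iA_i$, and $T$ has a fixed point whenever such a zero exists. Then $N\ge(m-1)n$.*

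**Proof.** For $A_i=\partial f_i$, the scheme $M(z)=\|z-T(z)\|$, $\xi(z)=S(z)$, is a merit function for class III with all $L_i=I$. Here $d-n=(m-1)n$. ∎

Some regularity is necessary in Theorem 7. Composing the residual of Theorem 1 with a continuous surjection $\mathbb R\to\mathbb R^{N_*}$ gives a continuous merit function of one variable. The next result shows that the zeros of such a function cannot be stable.

**Theorem 9.** *In any of the classes I–III, suppose a scheme always makes the same finite sequence of kinds of calls, with arguments and stepsizes that are continuous in $z$ and the earlier answers. Suppose it satisfies (M1) on $\mathcal T_\delta$, and each test problem has a zero that can be chosen to depend continuously on $(\psi_j)$ in the $C^2$ norm. Then $N\ge N_*$.*

**Proof.** Choose $\tau$ so that all zeros are $\tau$-zeros. Set the frozen coefficients to zero, and let $z(c)$ be the chosen zero for $c\in(-1,1)^D$. By uniform strong monotonicity, $\bar x$ and all the answers in the run on $z(c)$ depend continuously on $c$.

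The set of $c$ with a given pattern is defined by finitely many equalities and non-equalities between continuous functions, so it is locally closed. Finitely many such sets cover the cube. Hence one of them has nonempty interior.

On this interior the code of Lemma 6 is a continuous injective function of $c$. By invariance of domain its length is at least $D$. Thus $D+N-N_*\ge D$. ∎

We add three comments on the general count in class II.

First, $N_*=n$ exactly when the terms can be split into two groups, each having linearly independent rows. An example is $f(x)=\sum_{\{a,b\}}f_{ab}(x_a-x_b)$ over the edges of a planar rectangular grid, where the groups are the horizontal and the vertical edges.

Second, if all $d_i=1$, the matroid union theorem [16, Chapter 42] gives
$$N_*=n+\max_B\{|B|-2r(B)\}.$$
Related counts occur in the analysis of electrical networks through pairs of maximally distant trees [8].

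Third, let the coordinates of $x$ be the edges of a graph without isolated vertices, and let $L_i$ select the edges at vertex $i$. Then $N_*$ is $2n$ minus the size of a maximum cut. So computing $N_*$ is NP-hard in general.

## 5 Intersections of convex sets

For VIP$(F,C_1\cap\dots\cap C_m)$, the proximal maps are projectors and the multipliers lie in cones. When $m>n$, this allows fewer variables than for general convex functions. Let $k=\min\{m,n\}$.

**Theorem 10.** *Let $m,n\ge2$. The least number of variables of a piecewise Lipschitz merit function for class IV is $(k-1)n$. For direct merit functions it is $kn$. The lower bounds hold even when $F(x)=x-a$ with a known vector $a$.*

**Proof.** *Upper bound.* For each $I\subset\{1,\dots,m\}$ with $|I|=k$, let $R^I$ and $x^I$ be the residual and the candidate of Section 3 for VIP$(F,\bigcap_{i\in I}C_i)$. Take $A=\emptyset$ in the direct case, and $|A|=1$ otherwise. These residuals have $kn$ or $(k-1)n$ variables, and we identify their domains. Put
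$$M(z)=\min_I\Big\{\|R^I(z)\|+\sum_{i=1}^m\operatorname{dist}(x^I(z),C_i)\Big\},$$
and let $\xi(z)=x^I(z)$ for the first minimizing $I$.

If $M(z)=0$, then $\xi(z)$ lies in every $C_i$ and solves the inequality over a larger set. So it is a solution.

Conversely, at a solution $\bar x$, condition (4) writes $-F(\bar x)$ as a sum of normal vectors to the $C_i$. By Carathéodory's theorem for cones, $-F(\bar x)$ is a nonnegative combination of at most $k$ of them. Hence (4) holds for some $I$, and Theorem 1 provides a zero.

*Lower bound.* Let $e_1,\dots,e_n$ be the coordinate vectors, and take $a=e_1+\dots+e_k$ and $F(x)=x-a$. Put $C_i=\mathbb R^n$ for $i>k$, and
$$C_i=\{\phi_i\le0\},\qquad\phi_i(y)=\tfrac12\|y+e_i\|^2-\tfrac12+\psi_i(y)\qquad(i\le k),$$
with $\psi_i$ real analytic and $\|\psi_i\|_{C^2}<\delta<1/(2k)$. The $\phi_i$ are strongly convex and negative at $-a/k$, so (3) holds.

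When all $\psi_i=0$, the system
$$x-a+\sum_{i\le k}\lambda_i\nabla\phi_i(x)=0,\qquad\phi_1(x)=\dots=\phi_k(x)=0$$
is solved by $x=0$ and $\lambda=(1,\dots,1)$. Its Jacobian with respect to $(x,\lambda)$ is nonsingular there. By the implicit function theorem, for small $\delta$ it always has a solution with positive $\lambda_i$. Therefore the unique solution $\bar x$ of every problem in this family satisfies $\phi_i(\bar x)=0$ for all $i\le k$.

Calls to $F$ and to the $C_i$ with $i>k$ have answers known in advance. A value of an indicator can be obtained by a projection. So we need only consider projections onto $C_1,\dots,C_k$.

Call a projection *outer* if its argument $w$ is not in $C_i$. Its answer $p\ne w$ is then characterized by
$$\phi_i(p)=0,\qquad w-p\ \text{ is a positive multiple of }\nabla\phi_i(p). \tag{10}$$
Any other projection returns $p=w$. The hit of $i$ is now the first outer projection onto $C_i$ that returns $\bar x$.

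We claim that, under (M1), the run on a zero hits every $i\le k$. Suppose $i$ is not hit. By Lemma 4, choose $\psi$ with $\psi(\bar x)=-1$ that vanishes, together with its gradient, at all other points returned by projections onto $C_i$. For small $\varepsilon>0$, replacing $\phi_i$ by $\phi_i+\varepsilon\psi$ keeps the problem in the family. It preserves (10) for the outer projections, and it keeps the arguments of the other projections inside $C_i$. So the scheme again returns $\bar x$. But now $\phi_i(\bar x)<0$, so $\bar x$ is not the solution. This proves the claim.

Take the $\psi_i$ as in (8), and repeat the coding of Lemma 6. An outer projection is fresh unless an earlier outer projection onto the same set returned the same point. By (10), a fresh outer projection gives
$$\phi_i(p)=0,\qquad P_{(w-p)^\perp}\nabla\phi_i(p)=0 .$$
These equations are affine in $c$ and have rank $n$. Their coefficients are smooth in $(w,p)$ for $w\ne p$. By Lemma 4, the rank $K$ of all the equations together is $n$ times the number of fresh outer projections.

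Let the pattern also record which projections are outer, and let it specify a nonsingular $K\times K$ submatrix. The code consists of:

- the input $z$;
- the header $\bar x$, which is omitted if the scheme is direct;
- the point $p$ for each fresh outer projection that is not a hit, in all $K-kn$ numbers;
- the $D-K$ entries of $c$ outside the chosen columns.

The run can be replayed from this code, since hits return $\bar x$, repetitions return an earlier point, and projections that are not outer return their argument. Cramer's rule then recovers $c$, and the recovery is piecewise Lipschitz.

The length of the code is $D+N-(k-1)n$, or $D+N-kn$ for a direct scheme. It is less than $D$ if $N<N_*$. The relation between the coefficients, the argument of a projection and its answer is Borel. So the proof of Theorem 7 applies and shows that almost every problem of the family has no zero. ∎

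We end with the limits of these results. They concern exact zeros that are recognized after finitely many calls. They do not restrict inner iterations carried to the limit, or methods with vanishing stepsizes. Nor do they restrict methods that rely on a prescribed starting point and whose fixed points need not be solutions, such as Haugazeau's method [2]. In the other direction, Theorem 1 provides an equation with the least number of unknowns, and we do not claim that it yields a convergent iteration for general $L_i$.
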